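\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}

\title{Low-rate estimation with finite-state sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-invariant sensor with $M$ states observes i.i.d.\ data from a natural exponential family and sends one message per $\delta$ observations on average. We show that, for large $M$, the greatest fraction of the Fisher information that it can deliver at a given parameter value is of order $\min\{1,(M^2/\delta)^{1/3},M^3/\delta\}$, up to a factor $\log^4\delta$ in the last term. Level-triggered sampling, as studied by Fellouris, operates at $\delta\asymp M$. If the mean lies in a known bounded interval, a thinned version of it preserves the limit law of the sample mean up to $\delta=M^2$, apart from logarithms of the horizon. No sensor does so throughout an interval when $\delta\gg M^2$.
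\end{abstract}

\section{Introduction}

\subsection{Information at low rates}\label{sub11}
Let $(X_t)_{t\in\mathbb N}$ be i.i.d.\ with law $F$, mean $\mu$ and variance $\sigma^2>0$, and let $S_t:=X_1+\dots+X_t$. We assume throughout that $\Exp[e^{\epsilon|X_1|}]<\infty$ for some $\epsilon>0$, and we embed $F$ in the exponential family $F_\theta(dx)\propto e^{\theta x}F(dx)$.

A \emph{sensor with $M$ states} starts from a fixed state $W_0\in\{1,\dots,M\}$. At time $t$ it draws its new state $W_t$ and an output $Y_t$ from a distribution that depends only on $(W_{t-1},X_t)$. The output is either silence or a message from a finite alphabet of arbitrary size. Thus the sensor may randomize, but its rule is time-invariant, and any clock it uses must be built from its own states. A fusion center sees $Y_1,\dots,Y_t$, so it knows both the messages and their times. We write $N(t)$ for the number of messages up to time $t$. A \emph{renewal sensor} has a single message, a pulse, and returns to $W_0$ whenever it sends it.

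With $Z_t:=S_t-\mu t$, the Fisher information about $\theta$ that reaches the fusion center is, at $\theta=0$,
\[
I(t)=\Exp\big[\Exp[Z_t\,|\,Y_1,\dots,Y_t]^2\big]\le\sigma^2t .
\]
The best efficiency available with $M$ states and sampling period $\delta$ is therefore
\[
e(M,\delta):=\sup\Big\{\limsup_{t\to\infty}\frac{I(t)}{\sigma^2t}\;:\;\limsup_{t\to\infty}\frac{\Exp[N(t)]}{t}\le\frac1\delta\Big\},
\]
where the supremum is over all sensors with at most $M$ states. This is a local criterion, in that the sensor may be tuned to $F$. Our main result is that, for $M$ above an absolute constant and $\delta\ge2$,
\begin{equation}\label{law}
e(M,\delta)\ \text{ is of order }\
\begin{cases}
1, & \delta\le M^2,\\
(M^2/\delta)^{1/3}, & M^2\le\delta\le M^{7/2},\\
M^3/\delta, & \delta\ge M^{7/2}.
\end{cases}
\end{equation}
The first two lines hold up to constants depending on $F$, and the third up to a further factor $\log^4\delta$. All three orders are attained by renewal sensors. The third line says that the information per message saturates near $M^3$: waiting longer between messages adds at most logarithmic factors.

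\subsection{Motivation}
In the level-triggered scheme of Fellouris \cite{fel}, with $\mu>0$, a pulse is sent whenever $S_t$ has increased by $\Delta$ since the previous pulse. The fusion center uses $\hat\mu_t=\Delta N(t)/\tau(t)$, where $\tau(t)$ is the time of the last pulse. Assuming only a finite variance, Fellouris proves that
\begin{equation}\label{clt}
\sqrt t\,(\hat\mu_t-\mu)/\sigma\longrightarrow\cN(0,1)
\end{equation}
when $\sqrt t\ll\delta\ll t$. The low rate has a cost that is not counted in \cite{fel}, namely the register that holds the running sum. For Bernoulli observations and integer $\Delta$, the scheme is a renewal sensor with $M=\Delta$ states and $\delta=M/\mu$. We ask how much further the rate can be lowered with a register of the same size.

Inference with finite memory goes back to Hellman and Cover \cite{hc}; see Berg, Ordentlich and Shayevitz \cite{bos} for a survey. There the estimate is read from the state of the machine, and Leighton and Rivest \cite{lr} showed that the best limiting mean square error for a Bernoulli parameter is then of order $1/M$. Locally, the perturbation bound of O'Cinneide \cite{oc} implies that, for bounded observations, the stationary state of an irreducible machine carries information $O(M^2)$. These results do not cover the times at which a machine acts, and (\ref{law}) shows that a single hitting time can carry information of order $M^3$.

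For machines with a free clock, the closest work is on the coin problem. Braverman, Garg and Woodruff \cite{bgw} bound the variance of a sum that is explained by the state. Braverman, Garg and Zamir \cite{bgz} prove that detecting a bias $n^{-c}$ from $n$ tosses takes $O(\log n)$ states if $c<1/3$ and polynomially many if $c>1/3$. The exponent $1/3$ in (\ref{law}) is theirs, and Lemma \ref{lem:mid} below is a Fisher information form of their lower bound, with explicit dependence on $M$. Conditional scores are also tracked by Wu, Wang and Deng \cite{wwd} for Gaussian streams.

Our main contributions are the bound $M^3\log^4\delta$ per message, which rests on time-invariance, and a construction that attains all three regimes. The bound builds on the method of invariant polygons, by which Dmitriev and Dynkin \cite{dd} and Karpelevich \cite{kar} located the eigenvalues of stochastic matrices; Farey fractions also appear in \cite{kar}. We extend the method to complex perturbations of size nearly $M^{-3/2}$.

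\subsection{Decentralized parameter estimation}
Suppose now that $\mu$ is only known to lie in a bounded interval, so that the sensor cannot be tuned to it. We show that no estimator satisfies (\ref{clt}) throughout an interval of the exponential family if $\delta/M^2\to\infty$. Conversely, (\ref{clt}) is attainable without knowledge of $F$ if
\begin{equation}\label{range}
\log^2t\ll\delta\ll\min\{M^2/\log^2t,\ t/\log t\}.
\end{equation}
Here the sensor runs level-triggered sampling, keeps its overshoots in the register, and deletes most of its pulses at random. The fusion center works out how many were deleted from the times of those that remain. This recovery step is familiar from period estimation with sparse timing data (Fogel and Gavish \cite{fg}, Clarkson \cite{cl}), and it resembles modulo conversion (Ordentlich et al.\ \cite{ord}). Timing is used differently, to encode overshoots, by Yilmaz, Moustakides and Wang \cite{ymw}.

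\subsection{Summary}
Section \ref{sec2} proves (\ref{law}). The upper bounds occupy Subsections \ref{sub21}--\ref{sub23} and the construction is in Subsection \ref{sub24}. Section \ref{sec3} treats the estimation of $\mu$ with one sensor and Section \ref{sec4} with several. Section \ref{sec5} lists what remains open.

\section{Low-rate information bounds}\label{sec2}

We write $\xi_t:=X_t-\mu$ and $\Psi(\theta):=\log\Exp[e^{\theta\xi_1}]$. Fix $a,C_0>0$ such that $\Psi$ is analytic and $|\Psi(\theta)|\le C_0|\theta|^2$ for complex $|\theta|\le a$. In this section $c$ and $C$ are positive constants depending only on $F$.

\begin{theorem}\label{main}
For all $M\ge720$ and $\delta\ge2$,
\[
c\,\min\Big\{1,\Big(\frac{M^2}{\delta}\Big)^{1/3},\frac{M^3}{\delta}\Big\}\le e(M,\delta)\le C\,\bar e(M,\delta),
\]
where $\bar e(M,\delta):=\min\{1,(M^2/\delta)^{1/3},M^3\log^4(\delta)/\delta\}$. The upper bound holds for every $M\ge1$, and the lower bound is attained by renewal sensors.
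\end{theorem}

\subsection{Reduction to one segment}\label{sub21}
Fix an integer $n\ge2$. A \emph{segment} starts from a state $w$ and ends at the first message or after $n$ steps, whichever comes first. Its \emph{record} $O$ consists of its duration $T$, its last output and its final state. Let
\[
J_n:=\max_w\Exp_w\big[\Exp_w[Z_T\,|\,O]^2\big]\le\sigma^2n
\]
be the largest Fisher information in a record.

Cut the run of the sensor into consecutive segments. At most $N(t)+t/n+1$ of them meet $\{1,\dots,t\}$, and their records determine $Y_1,\dots,Y_t$. The likelihood of these records factorizes, and the corresponding scores are martingale differences with conditional variance at most $J_n$. Hence
\begin{equation}\label{chain}
I(t)\le J_n\,\big(\Exp[N(t)]+t/n+1\big).
\end{equation}

\subsection{The case of moderate periods}

\begin{lemma}\label{lem:mid}
$J_n\le9\,(nM\,\Exp|\xi_1|^3)^{2/3}$.
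\end{lemma}

\begin{proof}
Fix the starting state and $\kappa>0$. For $j\le n$, let $O_j:=W_j$ if no message has been sent by time $j$, and call such values \emph{live}. Otherwise let $O_j:=O$. Then $O_n$ is equivalent to $O$. Put $\pi_j(o):=\Pro(O_j=o)$.

For $j<n$, on $\{O_j=o\}$ with $o$ live, set $\ell:=\kappa\pi_j(o)$ and
\[
\zeta_{j+1}:=\xi_{j+1}1(|\xi_{j+1}|\le\ell/4)-\Exp[\xi_1;|\xi_1|\le\ell/4].
\]
If $o$ is not live, set $\zeta_{j+1}:=0$. Given the past and a live value, $\xi_{j+1}-\zeta_{j+1}$ has mean zero and variance at most $4\Exp|\xi_1|^3/\ell$. There are at most $M$ live values at each time, so
\begin{equation}\label{light}
\Exp\Big[\Big(Z_T-\sum_{j=1}^n\zeta_j\Big)^2\Big]\le4nM\,\Exp|\xi_1|^3/\kappa .
\end{equation}

We construct probability densities $f_{j,o}$ on $[-\kappa,\kappa]$ such that
\begin{equation}\label{inv}
\Exp[f_{j,O_j}(y)]=\frac1{2\kappa}\quad(|y|\le\kappa),\qquad
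\int yf_{j,O_j}(y)\,dy=\Exp\Big[\sum_{i\le j}\zeta_i\,\Big|\,O_j\Big].
\end{equation}
For $j=0$ take the uniform density. Suppose that (\ref{inv}) holds for $j$. On $\{O_j=o\}$ the density $f=f_{j,o}$ is at most $1/(2\ell)$, where again $\ell=\kappa\pi_j(o)$. If $y_0$ is a median of $f$, it follows that $\rho:=\int|y-y_0|f(y)\,dy\ge\ell/2\ge|\zeta_{j+1}|$. Thus
\[
f^*(y):=f(y)\big(1+\zeta_{j+1}\operatorname{sgn}(y-y_0)/\rho\big)
\]
is a density, its mean exceeds that of $f$ by $\zeta_{j+1}$, and $\Exp[f^*\,|\,O_j]=f$. Define $f_{j+1,O_{j+1}}:=\Exp[f^*\,|\,O_{j+1}]$. The first identity in (\ref{inv}) is preserved. So is the second, because $O_{j+1}$ is independent of $\zeta_1,\dots,\zeta_j$ given $O_j$.

By (\ref{inv}), $|\Exp[\sum_{j\le n}\zeta_j\,|\,O]|\le\kappa$. With (\ref{light}) this gives $\sqrt{J_n}\le\kappa+2(nM\Exp|\xi_1|^3/\kappa)^{1/2}$. Take $\kappa^3=nM\Exp|\xi_1|^3$.
\end{proof}

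\subsection{The case of long periods}\label{sub23}

\begin{theorem}\label{cap}
$J_n\le CM^3\log^4n$ for all $M\ge1$ and $n\ge2$.
\end{theorem}

The proof continues the law of the record to complex $\theta$. If this continuation grew quickly with time, an approximate eigenvector would span a polygon that nearly contains enlarged and rotated copies of itself. The first of the two lemmas that we need rules out such a polygon.

Let $\Pi\subset\mathbb C$ be a convex polygon with support function $H(\varphi):=\max_{v\in\Pi}\re(e^{-i\varphi}v)$. Let $\cC\subset\mathbb R$ be the $2\pi$-periodic set of outer normal directions of its sides. Off $\cC$ we have $H''=-H$, and at points of $\cC$ the derivative $H'$ jumps upwards.

\begin{lemma}\label{lem:poly}
Suppose that $\Pi$ has at most $m$ vertices and that $1/2\le H\le1$. Put $b_k:=\sqrt{k/m^3}/200$. There is no real $\omega$ such that, for every $1\le k\le64m$,
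\begin{equation}\label{rot}
H(\varphi-k\omega)<H(\varphi)\quad\text{whenever}\quad\operatorname{dist}(\varphi,\cC)>b_k .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such an $\omega$ exists. Let $j/q\le\omega/2\pi\le j'/q'$ be consecutive Farey fractions of order $64m$, so that $q,q'\le64m<q+q'$ and $j'q-jq'=1$. The numbers
\[
x:=q\omega-2\pi j\ge0,\qquad d:=2\pi j'-q'\omega\ge0
\]
satisfy $q'x+qd=2\pi$. The reflection $(\varphi,\omega)\mapsto(-\varphi,-\omega)$ interchanges $(x,q)$ and $(d,q')$, so we may assume $x\le d$. Then $x\le2\pi/(q+q')\le d$, and
\begin{equation}\label{far}
x<\frac1{10m},\qquad\frac{\pi}{64m}\le d\le\frac{2\pi}q,\qquad b_q,\,b_{q'}\le\frac1{25m}.
\end{equation}

Choose $\varphi_0$ such that both ends of $U:=[\varphi_0,\varphi_0+d]$ are at distance at least $1/m$ from $\cC$, and $r:=\#(\cC\cap U)\le md$. This is possible. Within one period, the conditions on the ends exclude a set of measure at most $4$. The condition on $r$ excludes a set of measure at most $1$, since $\int_0^{2\pi}r\,d\varphi_0\le md$.

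If $x=0$, then (\ref{rot}) fails for $k=q$ at $\varphi_0$. So $x>0$, and we may set $G(\varphi):=x^{-1}\int_{\varphi-x}^{\varphi}H$. Integrating (\ref{rot}) with $k=q'$ over $[\varphi_0-x,\varphi_0]$ gives
\begin{equation}\label{down}
G(\varphi_0+d)<G(\varphi_0).
\end{equation}
We obtain the reverse inequality from $k=q$. The function $G'(\varphi)=(H(\varphi)-H(\varphi-x))/x$ is Lipschitz, and by (\ref{rot}) it is positive outside $B:=\{\varphi:\operatorname{dist}(\varphi,\cC)\le b_q\}$. Moreover $G''\ge-1$ almost everywhere, and $G''(\varphi)=-G(\varphi)\le-1/2$ if $[\varphi-x,\varphi]$ misses $\cC$.

The set $B\cap U$ has measure at most $l:=2md\,b_q$. Since $G'(\varphi_0)>0$, each interval of $U$ on which $G'<0$ starts at a zero of $G'$ and lies in $B$. Hence $G'\ge-l$ on $U$, and by (\ref{far})
\[
\int_U(G')^-\le l^2=\frac{d^2q}{10^4m}<\frac{d}{1000m}.
\]
Next remove from $U$ all points within $1/(4m)$ of $\cC$. What remains has measure at least $d/2$ and consists of at most $r+1\le22md$ intervals, by (\ref{far}). On such an interval, of length $g$ say, $G'>0$ and $G''\le-1/2$, so the integral of $G'$ is at least $g^2/4$. By the Cauchy--Schwarz inequality,
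\[
\int_U(G')^+\ge\frac{(d/2)^2}{4\cdot22md}=\frac d{352m}.
\]
Thus $\int_UG'>0$, which contradicts (\ref{down}).
\end{proof}

For complex $|\theta|\le a$, let $\Lambda_k:=\exp(\theta Z_k-k\Psi(\theta))$, so that $\Exp[\Lambda_k]=1$. Define the matrix of silent transitions by
\[
Q_\theta(w,w'):=\Exp_w[\Lambda_1;\ W_1=w',\ Y_1\text{ is silence}].
\]
We write $\|\cdot\|$ for the maximum norm on $\mathbb C^M$ and for the induced operator norm.

\begin{lemma}\label{lem:pow}
There is a constant $A$, depending only on $a$ and $C_0$, such that if $n\ge256M$ and $|\theta|\le\alpha:=(AM^{3/2}\log n)^{-1}$, then $\Exp|\Lambda_1|\le2$ and $\|Q_\theta^j\|\le72n$ for $0\le j<n$.
\end{lemma}

\begin{proof}
Let $m:=4M$ and $1\le k\le64m$, so that $k\le n$. We first show that, for large $A$,
\begin{equation}\label{tail}
\Exp|\Lambda_k|^2\le4,\qquad\Exp\big[|\Lambda_k|;\ |\arg\Lambda_k|>b_k\big]\le\frac1{8n}.
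\end{equation}
The first bound holds because $\Exp|\Lambda_k|^2\le\exp(6C_0k\alpha^2)$ and $k\alpha^2\le256/A^2$. For the second, note that
\[
|\arg\Lambda_k|\le\alpha|Z_k|+C_0k\alpha^2,\qquad b_k=\alpha\sqrt k\,A\log(n)/1600 .
\]
For large $A$, the event in (\ref{tail}) therefore implies $|Z_k|/\sqrt k>A\log(n)/3200$. Since $\Exp[e^{a|Z_k|/\sqrt k}]\le2e^{C_0a^2}$, its probability is at most $2e^{C_0a^2}n^{-aA/3200}$. The Cauchy--Schwarz inequality completes the proof of (\ref{tail}). In particular $\|Q_\theta^k\|\le\Exp|\Lambda_k|\le2$.

Let $\lambda=(1+1/n)e^{i\omega}$, and suppose that $\|v\|=1$ and $\|(\lambda-Q_\theta)v\|\le1/(24n)$. By telescoping,
\begin{equation}\label{tele}
\|\lambda^kv-Q_\theta^kv\|\le\frac{2ek}{24n}\le\frac{k}{4n}.
\end{equation}
Let $\Pi$ be the convex hull of the $m$ points $i^sv(w)$, $0\le s\le3$, $1\le w\le M$. It lies in the unit disc and contains an inscribed square, so $1/\sqrt2\le H\le1$. Put $\tilde H(z):=\max_{u\in\Pi}\re(zu)$, so that $H(\varphi)=\tilde H(e^{-i\varphi})$.

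We have $(Q_\theta^kv)(w)=\Exp_w[\Lambda_kV]$, where $V=v(W_k)$ if the first $k$ outputs are silent and $V=0$ otherwise. In both cases $i^sV\in\Pi$. Multiply by $i^se^{-i\varphi}$, take real parts and maximize over $s$ and $w$. With (\ref{tele}) we get
\begin{equation}\label{jen}
|\lambda|^kH(\varphi-k\omega)\le\Exp\big[\tilde H(e^{-i\varphi}\Lambda_k)\big]+\frac k{4n}.
\end{equation}
If $\operatorname{dist}(\varphi,\cC)>b_k$, a single vertex $u$ attains $\tilde H(e^{-i\varphi}z)$ for all $z$ with $|\arg z|\le b_k$. Consequently
\[
\tilde H(e^{-i\varphi}\Lambda_k)\le\re(e^{-i\varphi}\Lambda_ku)+2|\Lambda_k|\,1(|\arg\Lambda_k|>b_k).
\]
As $\Exp[\Lambda_k]=1$, the right side of (\ref{jen}) is at most $H(\varphi)+k/(2n)$. The left side is at least $H(\varphi-k\omega)+k/(\sqrt2\,n)$. So (\ref{rot}) holds, contrary to Lemma \ref{lem:poly}.

We conclude that $\|(\lambda-Q_\theta)^{-1}\|\le24n$ on the circle $|\lambda|=1+1/n$, for all $|\theta|\le\alpha$. The eigenvalues of the substochastic matrix $Q_0$ lie inside this circle, and by continuity so do those of $Q_\theta$. Cauchy's formula gives $\|Q_\theta^j\|\le(1+1/n)^{j+1}24n\le72n$.
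\end{proof}

\begin{proof}[Proof of Theorem \ref{cap}]
Since $J_n\le\sigma^2n$, we may assume $n\ge256M$. Fix the starting state and let $p_o(\theta):=\Exp[\Lambda_T;O=o]$. These functions are analytic and sum to $1$. For real $\theta$ they form the law of the record under $F_\theta$. Separating the last step of the segment, Lemma \ref{lem:pow} gives
\[
\sum_o|p_o(\theta)|\le\sum_{j=0}^{n-1}\|Q_\theta^j\|\,\Exp|\Lambda_1|\le144n^2,\qquad|\theta|\le\alpha .
\]
The function $\log\sum_o|p_o|$ is continuous, subharmonic, and zero on $[-\alpha,\alpha]$. In either half of the disc $|\theta|<\alpha$, the harmonic measure of the semicircle at $\theta$ is $\frac2\pi|\arg\frac{\alpha+\theta}{\alpha-\theta}|\le2|\theta|/\alpha$. By the maximum principle,
\[
\sum_o|p_o(\theta)|\le e^2\quad\text{for}\quad|\theta|\le r:=\alpha/\log(144n^2).
\]
Discard the records of probability zero, and let $h_o$ be the average of $|p_o|$ over $|\theta|=r$. Then $\sum_oh_o\le e^2$, and the $k$th Taylor coefficient of $p_o$ is at most $h_o/r^k$ in modulus. For real $|y|\le r/2$ it follows that
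\[
0\le p_o(y)\le p_o(0)+p_o'(0)y+2h_oy^2/r^2 .
\]
The choice $y=-p_o'(0)r^2/(4h_o)$ has $|y|\le r/4$ and yields $p_o'(0)^2/p_o(0)\le8h_o/r^2$. Summing over $o$, we get $J_n\le8e^2/r^2\le CM^3\log^4n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Apply (\ref{chain}) with $n=\lceil\delta\rceil$, and bound $J_n$ by $\sigma^2n$, by Lemma \ref{lem:mid} and by Theorem \ref{cap}.
\end{proof}

\noindent\underline{\textbf{Remark:}} The proof of Lemma \ref{lem:mid} does not use time-invariance. Theorem \ref{cap} is false without it, because the machines of \cite{bgz} detect a polynomially small bias with $O(\log n)$ states.

\subsection{Renewal sensors that attain the bounds}\label{sub24}
We build a cycle whose duration is very regular and yet sensitive to $\theta$. Regularity comes from a chain of geometric waits, the discrete analogue of the Erlang law, which is the least variable phase-type law (Aldous and Shepp \cite{as}). Sensitivity comes from a gambler's ruin. Only a fraction of order $1/M$ of the cycles then needs to be reported.

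\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $x_0$ be a median of $F$. Let $\varepsilon_t=\pm1$ be the sign of $X_t-x_0$, with ties broken at random so that $\Exp[\varepsilon_t]=0$. Then $\gamma:=\Exp[\xi_1\varepsilon_1]=\Exp|X_1-x_0|>0$, and $\Pro_\theta(\varepsilon_1=1)=(1+\gamma\theta)/2+O(\theta^2)$.

Take positive integers $k,L$ with $D:=kL\ge120$, and a real number $u\ge L^{3/2}$. A geometric wait of mean $g\ge1$ is a single state that is left with probability $1/g$ at each step, regardless of the observation. A \emph{stage} has three parts.
\begin{enumerate}
\item[(a)] Add up the signs $\varepsilon_t$ until the sum reaches $L$ or $-L$.
\item[(b)] If it reaches $L$, make a geometric wait of mean $g:=u\sqrt L$.
\item[(c)] Make $L$ geometric waits of mean $u$.
\end{enumerate}
A \emph{cycle} consists of $k$ stages. At the end of each cycle the sensor sends a pulse with probability $p:=60/D$ and starts a new cycle. This is a renewal sensor with $3D$ states. Let $R$ be the duration of a cycle and $\tau$ the time of the first pulse.

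At $\theta=0$, the duration of (a) has mean $L^2$ and variance at most $L^4$, and by symmetry it is independent of the outcome of (a). Since $L^4\le u^2L$,
\begin{equation}\label{cyc}
uD\le\Exp[R]\le3uD,\qquad\Var[R]\le3u^2D,\qquad\frac{uD^2}{60}\le\Exp[\tau]\le\frac{uD^2}{20}.
\end{equation}
Fix $\omega:=2\pi/\Exp[R]$, and put
\[
\chi(\theta):=\Exp_\theta[e^{i\omega R}],\qquad\psi(\theta):=\Exp_\theta[e^{i\omega\tau}]=\frac{p\chi(\theta)}{1-(1-p)\chi(\theta)} .
\]
By (\ref{cyc}), $|1-\chi(0)|\le\omega^2\Var[R]/2\le p\le1/2$. Therefore
\begin{equation}\label{thin}
|\psi'(0)|=\frac{p\,|\chi'(0)|}{|1-(1-p)\chi(0)|^2}\ge\frac{|\chi'(0)|}{4p}.
\end{equation}
The probability of any sequence of signs that ends (a) at $\pm L$ has logarithmic derivative $\pm\gamma L$ at $\theta=0$. The wait in (b) has characteristic function $\beta=1/(1+g(e^{-i\omega}-1))$ at $\omega$. Using the symmetry of (a) again,
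\[
\Big|\frac{\chi'(0)}{\chi(0)}\Big|=k\gamma L\,\Big|\frac{\beta-1}{\beta+1}\Big|\ge\gamma D\,\frac{y}{2+y},\qquad y:=g|e^{i\omega}-1| .
\]
From (\ref{cyc}) we have $4\sqrt L/(3D)\le y\le2\pi\sqrt L/D<1$. So $|\chi'(0)|\ge c\sqrt L$, and (\ref{thin}) gives $|\psi'(0)|\ge c\sqrt L\,D$.

Let $s(\tau):=\Exp[Z_\tau\,|\,\tau]$ be the score of $\tau$. Since $\tau$ has a geometric tail, $\psi'(0)=\Exp[e^{i\omega\tau}s(\tau)]$, and hence
\begin{equation}\label{one}
\Exp[s(\tau)^2]\ge cLD^2 .
\end{equation}
To pass to $I(t)$, let $s_j$ be the score of the $j$th time between pulses, and let $\Xi_j$ be the sum of $|\xi_i|$ over that period. The periods are independent, so
\[
\Exp[Z_t\,|\,Y_1,\dots,Y_t]=\sum_{j\le N(t)+1}s_j-s_{N(t)+1}+\Exp[Z_t-Z_{\tau(t)}\,|\,Y_1,\dots,Y_t].
\]
The $L^2$ norms of the last two terms are at most those of $\max_{j\le t+1}|s_j|$ and $\max_{j\le t+1}\Xi_j$. These are $o(\sqrt t)$, being maxima of i.i.d.\ square-integrable variables. Wald's second identity and the elementary renewal theorem now give, with (\ref{cyc}) and (\ref{one}),
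\[
\lim_{t\to\infty}\frac{I(t)}t=\frac{\Exp[s(\tau)^2]}{\Exp[\tau]}\ge\frac{cL}u .
\]

It remains to choose the parameters. Since $e(M,\delta)$ is nonincreasing in $\delta$, we may assume $\delta\ge240^2$. Put
\[
D_0:=\min\{M/3,\sqrt\delta\},\quad u:=240\,\delta/D_0^2,\quad L:=\lfloor\min\{u^{2/3},D_0\}\rfloor,\quad k:=\lfloor D_0/L\rfloor .
\]
Then $120\le D_0/2\le D\le M/3$, and $\Exp[\tau]\ge\delta$ by (\ref{cyc}). Finally $L/u\ge\frac12\min\{u^{-1/3},D_0/u\}$. This is bounded below if $D_0=\sqrt\delta$, and it is of order $\min\{(M^2/\delta)^{1/3},M^3/\delta\}$ if $D_0=M/3$.
\end{proof}

\section{Low-rate estimation}\label{sec3}
As in \cite{fel}, the sensor, and with it $M$ and $\delta$, may now depend on the horizon $t$. It may not depend on $\mu$.

\subsection{Sampling with an arbitrary sensor}
Parametrize the family $(F_\theta)$ by its mean, and let $\cI$ be a nondegenerate compact interval in the interior of the range of means.

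\begin{theorem}\label{low}
Let $2\le\delta\le t$. Let $T_t$ be any estimator based on the outputs up to time $t$ of a sensor with $M$ states such that $\Exp_\mu[N(t)]\le t/\delta$ for all $\mu\in\cI$.
\begin{enumerate}
\item[(i)] With $c>0$ depending only on $F$ and $\cI$,
\[
\sup_{\mu\in\cI}\Exp_\mu[(T_t-\mu)^2]\ge\frac ct\,\max\Big\{1,\Big(\frac\delta{M^2}\Big)^{1/3},\frac{\delta}{M^3\log^4\delta}\Big\}.
\]
\item[(ii)] If $\delta/M^2\to\infty$ as $t\to\infty$, then for almost every $\mu\in\cI$ the sequence $\sqrt t\,(T_t-\mu)$ is not tight under $\Pro_\mu$. In particular (\ref{clt}) fails.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants $a$ and $C_0$ can be chosen uniformly over $\cI$, and $\Exp|\xi_1|^3$ and $1/\sigma$ are bounded there. So (\ref{chain}), with $n=\lceil\delta\rceil$, bounds the Fisher information about $\mu$ by $Ct\bar e(M,\delta)$ throughout $\cI$.

(i) The van Trees inequality \cite{gl} bounds the Bayes risk from below by the reciprocal of the average Fisher information plus the information of the prior. A fixed smooth prior on $\cI$ with finite information gives the bound $1/(Ct\bar e+C)$. This suffices, because $t\bar e\ge\delta\bar e\ge c$.

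(ii) Fix positive integers $h$ and $r$, and let $f_t(\mu):=\Pro_\mu(\sqrt t\,|T_t-\mu|\le h)$. The total variation distance between the laws of the outputs at $\mu$ and $\mu'$ is at most $C|\mu-\mu'|\sqrt{t\bar e}$, and $\bar e\to0$. The events defining $f_t(\mu+3hj/\sqrt t)$, $0\le j<r$, are disjoint. So these $r$ numbers sum to at most $1+o(1)$, uniformly as long as all $r$ points lie in $\cI$. Integrating gives $\limsup_t\int_\cI f_t\le|\cI|/r$, and hence $\int_\cI f_t\to0$. By Fatou's lemma, for almost every $\mu$ we have $\liminf_tf_t(\mu)=0$ for all $h$.
\end{proof}

\subsection{Sampling at thinned hitting times}
Suppose that $\mu$ lies in a known bounded interval. After a known affine change of the observations, $\mu\in[2,3]$. Under (\ref{range}) we can choose $\Delta$ with
\[
\sqrt\delta\,\log t\ll\Delta\ll\min\{M,\delta\}.
\]
Then $h:=\Delta/\lfloor M/2\rfloor\to0$ and $p:=\Delta/(4\delta)\to0$.

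The sensor keeps a register in $h\mathbb Z\cap[-\Delta,\Delta)$, initially $0$. It rounds $X_j$ at random to an adjacent point $\tilde X_j\in h\mathbb Z$ with $\Exp[\tilde X_j\,|\,X_j]=X_j$, and adds $\tilde X_j$ to the register. If the result is at least $\Delta$, a \emph{crossing} occurs: the sensor subtracts $\Delta$ and, with probability $p$, sends a pulse. If the register is then out of range, it is reset to $0$.

Let $\tau_1<\dots<\tau_N\le t$ be the pulse times and $\tau_0:=0$. Put $n:=\lceil32\,\delta\log t\rceil=o(t)$ and $\eta:=10^{-3}$, and write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. The fusion center finds the smallest $\mu^0\in[2,3]$ such that $\langle\mu^0\tau_j/\Delta\rangle\le3\eta$ for all $\tau_j\le n$. It then sets
\[
\mu_t^*:=\frac{\Delta}{\tau_N}\sum_{j=1}^N\operatorname{round}\Big(\frac{\mu^0(\tau_j-\tau_{j-1})}{\Delta}\Big),
\]
with $\mu_t^*:=2$ if $N=0$ or $\mu^0$ does not exist.

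\begin{theorem}\label{up}
Let $F$ be any law with $\mu\in[2,3]$, $\sigma>0$ and a finite exponential moment. If $t\to\infty$ and (\ref{range}) holds, then $\Exp[N(t)]\le t/\delta$ for large $t$, and $\mu_t^*-S_t/t=o_{\Pro}(t^{-1/2})$. In particular $\mu_t^*$ satisfies (\ref{clt}).
\end{theorem}

\begin{proof}
Let $\tilde S_j:=\tilde X_1+\dots+\tilde X_j$ and $\nu:=\lfloor n/\Delta\rfloor\to\infty$. Let $E$ be the event that
\[
|\tilde S_j-\tilde S_i-\mu(j-i)|\le\eta\Delta\quad\text{for all }0\le i<j\le t\text{ with }j-i\le n .
\]
By Bernstein's inequality, $\Pro(E^c)\le2t^2\exp(-c\min\{\Delta^2/n,\Delta\})=o(1/t)$.

On $E$, for large $t$, every $\tilde X_j$ with $j\le t$ is at most $2\eta\Delta$. Also $\tilde S$ gains at least $2n-\eta\Delta$ over any $n$ consecutive steps, and so it never falls more than $\eta\Delta$ below an earlier value. Hence there is no reset, and $\tilde S\in[k\Delta,(k+2\eta)\Delta]$ at the $k$th crossing. Any $n$ consecutive steps contain at least $\nu$ crossings, and the total number of crossings is at most $(3+o(1))t/\Delta$. Off $E$ there are at most $t$ crossings. Therefore $\Exp[N(t)]\le(3+o(1))pt/\Delta\le t/\delta$.

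Call $k$ \emph{retained} if the $k$th crossing produces a pulse. We may decide this by i.i.d.\ coins tossed in advance. Note that $p\nu\ge8\log t-1$. With probability tending to one, no $\nu$ consecutive indices up to $t$ are all discarded. On $E$ this gives
\begin{equation}\label{gaps}
\max_{j\le N}(\tau_j-\tau_{j-1})\le n,\qquad t-\tau_N\le n .
\end{equation}

We next show that $\mu^0$ is accurate. Suppose that $1/(20\nu)\le|y|\le1/2$. The integer $s:=\lceil1/(50|y|)\rceil$ satisfies $s\le\nu/2$ and $\langle ys\rangle\ge1/50$. For each $k\le\nu-s$, one of $\langle yk\rangle$ and $\langle y(k+s)\rangle$ is thus at least $10\eta$. So at least $\nu/4$ indices $k\le\nu$ have $\langle yk\rangle\ge10\eta$, and the probability that none of them is retained is at most $e^{-p\nu/4}\le2t^{-2}$. Take a union bound over an $(\eta/\nu)$-net of such $y$, which has $O(t)$ points. With probability tending to one,
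\begin{equation}\label{net}
\text{every $y$ with }\tfrac1{20\nu}\le|y|\le\tfrac12\text{ has a retained }k\le\nu\text{ with }\langle yk\rangle\ge9\eta .
\end{equation}

Work on $E$, (\ref{gaps}) and (\ref{net}). Let $k_j$ be the index of the crossing at $\tau_j$, with $k_0:=0$. For $\tau_j\le n$ we have $|\mu\tau_j/\Delta-k_j|\le3\eta$, so $\mu^0$ exists. Put $y:=\mu^0/\mu-1\in[-1/2,1/2]$. For these $j$,
\[
\langle yk_j\rangle\le3\eta+\tfrac32\cdot3\eta<9\eta .
\]
These $k_j$ include all retained $k\le\nu$, so (\ref{net}) forces $|y|<1/(20\nu)$. It follows that $|\mu^0-\mu|\,n/\Delta\le1/4$. By (\ref{gaps}), for every $j\le N$,
\[
\big|\mu^0(\tau_j-\tau_{j-1})/\Delta-(k_j-k_{j-1})\big|\le1/4+3\eta<1/2 .
\]
All roundings are therefore correct, and $\mu_t^*=\Delta k_N/\tau_N$.

Finally, $0\le\tilde S_{\tau_N}-\Delta k_N\le\max_{j\le t}\tilde X_j=o_{\Pro}(\sqrt t)$. Kolmogorov's inequality gives $\max_{j\le t}|\tilde S_j-S_j|=O_{\Pro}(h\sqrt t)$ and $\max_{t-n\le j\le t}|Z_j-Z_t|=O_{\Pro}(\sqrt n)$. Hence $\Delta k_N-\mu\tau_N=Z_t+o_{\Pro}(\sqrt t)$. Since $\tau_N/t\to1$ in probability, the theorem follows.
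\end{proof}

\noindent\underline{\textbf{Remarks:}} (1) For $\delta=t^b$ with $0<b<1$, Theorems \ref{low} and \ref{up} show that the number of states needed for (\ref{clt}) is $\delta^{1/2+o(1)}$. The unthinned scheme uses order $\delta$ states even for Bernoulli data.

(2) Theorem \ref{up} assumes an exponential moment and a known interval for $\mu$. Neither is needed for (\ref{clt}) in \cite{fel}.

\section{Decentralized parameter estimation}\label{sec4}
Consider a fixed number $K$ of independent sensors, each with $M$ states and period $\delta$. Their observations have a common mean $\mu$ and partial sums $S_t^k$.

\begin{corollary}
\begin{enumerate}
\item[(i)] If every sensor satisfies the assumptions of Theorem \ref{up}, then for any fixed weights $w_k$ the estimator $\sum_kw_k\mu_t^{*k}$ differs from the centralized estimator $\sum_kw_kS_t^k/t$ by $o_{\Pro}(t^{-1/2})$.
\item[(ii)] If every sensor satisfies the assumptions of Theorem \ref{low} on the same interval $\cI$, then both conclusions of that theorem hold for any estimator based on all the outputs, with $c$ depending on $\cI$ and the $K$ families.
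\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows by summing over $k$. For (ii), Fisher information adds over independent sensors, and the proof of Theorem \ref{low} uses only a bound on the total.
\end{proof}

\section{Conclusions}\label{sec5}
For a given register size, the sampling period of level-triggered estimation can be nearly squared without losing the limit law of the sample mean, and no sensor does better in order. Beyond $\delta=M^2$, the best information per message grows like $(M\delta)^{2/3}$, and it levels off, up to logarithms, at $\delta=M^{7/2}$.

Two questions remain. We do not know the correct power of the logarithm in Theorem \ref{cap}. Also, the sensors of Subsection \ref{sub24} are tuned to one parameter value, so we have not shown that the risk bound in Theorem \ref{low}(i) is attained uniformly over an interval when $\delta\gg M^2$.

\end{document}
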